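# Permutation-Invariant Transformers as Random Number Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Transformer can run a stochastic optimizer only with randomness found in its prompt. Hataya & Imaizumi (2024) obtain a random number from the rank of one held-out token among $N$, with Kolmogorov error $O(N^{-1/2})$, and note that it changes when the prompt is reordered. This study determines how far their result can be improved in accuracy and in insensitivity to order. For i.i.d. real tokens with an unknown density, the best worst-case error of a generator invariant under a permutation group $G$ is exactly $|G|/(2\cdot N!)$. Full invariance therefore gives only the trivial error $1/2$. Finite precision changes the answer. For i.i.d. $b$-bit tokens from an unknown distribution with no point mass above $1/2$, the optimal error of a fully invariant generator is

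$$\Theta\big((N-\log^* b)^{-1/2}\big),$$

provided that $N-\log^*b\ge(\log^*N)^3$. The lower bound holds for every architecture. The upper bound is attained by a polynomial-size ReLU Transformer without positional encodings. As an application, we give bounds on reproducing the output law of stochastic gradient descent from an unordered prompt.

## 1. Introduction

Transformers can implement learning algorithms such as gradient descent in context (Bai et al., 2023). Hataya & Imaizumi (2024) extended this line to stochastic optimizers by extracting a seed from the data. Their seed depends on the order of the data, and they proposed studying its connection with the order sensitivity of language models (Lu et al., 2022). Classical extractors for i.i.d. data also rely on order (von Neumann, 1951; Elias, 1972). The closest result that does not is combinatorial. Pudlák & Rödl (2024), building on their 2019 work, color $N$-element sets with low discrepancy. In our notation, they obtain one bit of bias $2^{-\Omega(N/\log^*b)}$ from an unordered sample of *distinct* $b$-bit tokens when $N\ge C\log^*b\cdot\log N$. They note that their proof gives no information for larger vocabularies.

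This paper finds the optimal error of in-context random number generation when order is withheld. For real tokens with an unknown density, we compute it exactly for every symmetry group. Our main result concerns $b$-bit tokens with point masses at most $1/2$ and full symmetry. It gives upper and lower bounds that match up to a constant factor once $N-\log^*b\ge(\log^*N)^3$. Tokens may repeat, and the output is a number in $[0,1]$. In this range, an unordered prompt yields $\frac12\log(N-\log^*b)\pm O(1)$ nearly uniform bits in the worst case.

## 2. Preliminary

### Notation

Logarithms have base 2, and $\log^*x$ is the least number of applications of $\log$ that brings $x$ to at most 1. The letters $c,C$ denote positive absolute constants. We use the Kolmogorov distance

$$\Delta(X,Y)=\sup_{x\in\mathbb R}|\Pr(X\le x)-\Pr(Y\le x)|,$$

and write $\Delta(X)$ when $Y$ is uniform on $[0,1]$. The probabilities that $X$ and $Y$ assign to any interval differ by at most $2\Delta(X,Y)$. Throughout, $N\ge2$, $b\ge1$, and

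$$t=N-\log^*b,\qquad \lambda=\log^*N .$$

### 2.1. Transformer

We use the architecture of Bai et al. (2023) and Hataya & Imaizumi (2024). It alternates the blocks

$$\mathrm{Attn}(\boldsymbol X)=\boldsymbol X+\frac1N\sum_m \boldsymbol V_m\boldsymbol X\,\sigma\big((\boldsymbol Q_m\boldsymbol X)^\top \boldsymbol K_m\boldsymbol X\big),\qquad \mathrm{MLP}(\boldsymbol X)=\boldsymbol X+\boldsymbol W_2\,\sigma(\boldsymbol W_1\boldsymbol X),$$

where $\sigma$ is the ReLU. A token in $\mathcal Z_b=\{0,\dots,2^b-1\}$ is encoded as a column containing its $b$ bits, a constant 1, and zeros. There are no positional encodings. The output is one coordinate averaged over the columns, so it is invariant under permutations of the tokens.

### 2.2. In-context Generators

A *generator* is a measurable map $F$ from prompts $\boldsymbol z=(z_1,\dots,z_N)$ to $[0,1]$. It is *symmetric* if it is invariant under all permutations of the tokens. The tokens are i.i.d. from a distribution $P$ that the generator does not know.

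Let $\mathcal P_b$ be the set of distributions on $\mathcal Z_b$ that give every token probability at most $1/2$. Some such restriction is needed, because a constant prompt contains no randomness. Define

$$\varepsilon(N,b)=\inf_{F\text{ symmetric}}\ \sup_{P\in\mathcal P_b}\ \Delta(F(\boldsymbol z)).$$

### 2.3. Ramsey Numbers and Local Rules

Let $R_k(m,q)$ be the least $n$ such that every $q$-coloring of the $k$-subsets of an $n$-set has a *homogeneous* $m$-set, meaning one whose $k$-subsets all have the same color.

**Fact 1** (Erdős & Rado, 1952). *We have $R_1(m,q)\le qm$. For $k\ge2$, $R_k(m,q)\le(R+1)\,q^{R^{k-1}}$, where $R=R_{k-1}(m,q)$.*

A *local rule of radius $R$* maps a sequence $(\tau_a)_{a\in\mathbb Z}$ to the sequence $\big(\Phi(\tau_{a-R},\dots,\tau_{a+R})\big)_{a\in\mathbb Z}$, for a fixed function $\Phi$.

**Fact 2** (Cole & Vishkin, 1986). *For $B\ge2$, there is a polynomial-time local rule of radius $O(\log^*B)$ with the following property. Given $B$-bit labels in which neighbors differ, it marks a set of positions whose consecutive gaps are all 2 or 3.*

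We also use the Chernoff and McDiarmid inequalities, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\Pr(\|\hat H-H\|_\infty>\kappa)\le2e^{-2N\kappa^2}$ for an empirical distribution function $\hat H$.

## 3. In-context Random Number Generation

### 3.1. Generating from *Real* Tokens

First, we show that with real tokens, no generator has a better distribution-free guarantee than one that reads only the relative order.

**Theorem 1** (Optimal Error for Real Tokens). *Let $G$ be a group of permutations of $\{1,\dots,N\}$. Then*

$$\min_F\ \sup_P\ \Delta(F(\boldsymbol z))=\frac{|G|}{2\cdot N!},$$

*where $F$ ranges over $G$-invariant generators on $[0,1]^N$ and $P$ ranges over distributions on $[0,1]$ that have a density.*

The generator of Hataya & Imaizumi (2024, Theorem 2) is invariant under permutations of all tokens but one. For this group the optimal error is $1/(2N)$, attained by the centered rank computed with exact comparisons. For the full group the optimal error is $1/2$, which the constant output $1/2$ already achieves.

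### 3.2. Generating from *Finite-precision* Tokens

Next, we show that finite precision makes symmetric generation possible.

**Theorem 2** (Generating a Random Number without Order). *Let $t\ge1$. There is a Transformer without positional encodings, of size polynomial in $N$ and $b$, whose output $u\in[0,1)$ is symmetric and satisfies*

$$\Delta(u)\le C\left(\frac1{\sqrt t}+\frac{\lambda\log t}{t}\right)\qquad\text{for every }P\in\mathcal P_b. \tag{1}$$

*At most two of its attention blocks differ from the identity, and they have at most three heads.*

**Theorem 3** (Lower Bounds for All Symmetric Generators). *There is an absolute constant $C_0$ such that:*

*(a) If $t\ge0$, then $\varepsilon(N,b)\ge\dfrac{1}{50\sqrt{t+\lambda+C_0}}$.*

*(b) If $t\le-\lambda-C_0$, then $\varepsilon(N,b)\ge\frac12-\frac1N$. This holds even if $P$ is known to be uniform on some set of $N^3$ tokens.*

Together, these theorems give our main result.

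**Corollary 1** (Optimal Rate). *If $t\ge\lambda^3$, then*

$$\frac{c}{\sqrt{N-\log^*b}}\le\varepsilon(N,b)\le\frac{C}{\sqrt{N-\log^*b}}.$$

*In the same range, the largest number of bits that a symmetric map can output within total variation distance $1/4$ of uniform, for every $P\in\mathcal P_b$, is $\frac12\log t\pm O(1)$.*

Thus a $b$-bit vocabulary has the same optimal rate as a two-letter vocabulary with $\log^*b$ fewer tokens.

## 4. In-context *Stochastic* Gradient Descent

In this section, each token encodes a training example. A *$T$-draw optimizer* selects $T$ indices independently of the data, with a joint law invariant under relabeling of $\{1,\dots,N\}$. It returns a real function $Y$ of the selected examples. For instance, $Y$ may be the prediction at a fixed input after $L$ steps of SGD or Adam with minibatch size $K$, so that $T=KL$. We compare laws over both the prompt and the minibatches.

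The simplest instance is *one-step SGD*. Token $z$ encodes $(x,y)=(1,z/2^b)$, the loss is $(wx-y)^2/2$, the initial weight is 0, and the step size and minibatch size are 1. The new weight $Y$ is then the label of a random example.

**Theorem 4** (Stochastic Optimizers without Order).

*(a) Let $t\ge1$, and let $\varepsilon$ be the right side of (1). For every $T$-draw optimizer, there is a deterministic symmetric map $\hat Y$ such that*

$$\Delta(\hat Y,Y)\le\varepsilon+2T\sqrt{(\ln N)/N}\qquad\text{for every }P\in\mathcal P_b.$$

*For one-step SGD, $\hat Y$ is computed by a polynomial-size Transformer without positional encodings.*

*(b) Let $t\le-\lambda-C_0$. For one-step SGD and every symmetric map $\hat Y$, some $P\in\mathcal P_b$ gives $\Delta(\hat Y,Y)\ge\frac12-C\sqrt{(\ln N)/N}$.*

## 5. Proof Outline

Complete proofs are in the appendices.

**Proof outline of Theorem 1.** On a homogeneous set, a generator sees only the relative order of its inputs. This use of Ramsey's theorem is standard (Yao, 1981; Naor & Stockmeyer, 1995). We thicken the set into a density using Lebesgue's density theorem, in analogy with the blow-up argument of Conlon, Fox & Sudakov (2010).

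**Proof outline of Theorem 2.** Sort the prompt and condition on the tokens in a central quantile range. Their ranks still have a common binomial offset, with standard deviation of order $\sqrt t$. The generator must read this offset without knowing $P$.

We label each long window of the sorted list using the first-difference map from the Erdős–Hajnal stepping-up construction. Coloring sliding windows in this spirit is also the first step of Pudlák & Rödl (2024). Our key lemma shows that, for a random sample, labels are distinct at *all* distances up to order $\sqrt t\log t$, although the windows overlap almost entirely.

Fact 2 then places widely spaced markers that move with the data. We fill the gaps with a Gray-code version of the van der Corput sequence and output the entry at a fixed rank. Its reflection symmetry, an idea going back to Davenport (1956), avoids a logarithmic loss.

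**Proof outline of Theorem 3.** Put mass of order $(t+\lambda)/N$ on one token. The other tokens are then few enough for Ramsey's theorem to apply, and the output becomes a function of one binomial count. Cohen & Shinkar (2015) used a similar reduction to a count for bit-fixing sources.

**Proof outline of Theorem 4.** For (a), feed $u$ into the conditional quantile function of $Y$. For (b), Ramsey's theorem fixes the rank of the output.

## 6. Conclusion and Discussion

We have determined how accurately a random number can be generated in context without order. With real tokens of unknown density, a nontrivial guarantee requires some sensitivity to order. With $b$-bit tokens from $\mathcal P_b$, the rate $N^{-1/2}$ survives full invariance once $N\ge2\log^*b$ and $N$ is large, and it is then optimal. Since $\log^*b\le5$ at any practical precision, the more relevant limitation is the supply of only about $\frac12\log N$ bits.

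The results concern what can be represented, uniformly over distributions, and do not address training. The rate is not determined in the window $-\lambda-C_0<t<\lambda^3$. The distribution used for Theorem 3(a) has a frequently repeated token, so smaller errors may be possible when all point masses are tiny.

## A. Proof of Theorem 1

Put $D=N!/|G|$. The relative order of the tokens is uniform on $N!$ possibilities, which $G$ splits into $D$ orbits of equal size. Output $(i-\frac12)/D$ on the $i$th orbit, and 0 if there is a tie. The error is $1/(2D)$.

For the converse, fix $F$ and large integers $q,m$. Divide $[0,1]$ into $q$ equal cells, and let $f$ be the index of the cell containing $F$. Almost every point of $(0,1)^N$ is a density point of its own level set of $f$. By drawing points uniformly at random, we can therefore find arbitrarily large finite sets $A\subset(0,1)$ such that every $N$-tuple of distinct elements of $A$ has this property.

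Color each $N$-subset of $A$ by the list of values of $f$ on its $N!$ orderings, and take a homogeneous $m$-set $X$. On tuples of distinct elements of $X$, the map $f$ depends only on the relative order. By $G$-invariance, it takes at most $D$ values there.

Let $P$ be uniform on the union of the intervals of radius $\kappa$ around the points of $X$. The tokens fall into distinct intervals with probability at least $1-N^2/m$. For small $\kappa$, the density property shows that $f$ takes one of those $D$ values with probability at least $1-2N^2/m$. Considering the most likely cell gives

$$2\Delta(F(\boldsymbol z))\ge\frac{1-2N^2/m}{D}-\frac1q.$$

Let $m,q\to\infty$. $\square$

## B. Proof of Theorem 2

### B.1. Signatures

For nonnegative integers $x,y$, let $\delta(x,y)$ be the bit length of their bitwise XOR, so that $\delta(x,x)=0$. Inspecting the highest differing bit gives

$$\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\}\quad\text{if }x\le y\le z, \tag{2}$$

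$$\delta(x,y)\ne\delta(y,z)\quad\text{if }x<y<z. \tag{3}$$

*Row 0* of a list is the list itself. *Row $j+1$* is obtained by applying $\delta$ to consecutive entries of row $j$. *Sign row $j$* records the signs, in $\{-,0,+\}$, of consecutive differences in row $j$. For a list of length $n$, row $j$ has length $n-j$.

Put $h=\log^*b+1$. The *signature* of a list consists of its sign rows $0,\dots,h$. Sublists below need not be consecutive.

**Lemma 1.** *(i) If rows $0,\dots,j$ of $x$ are monotone and $x'$ is a sublist of $x$, then rows $0,\dots,j$ of $x'$ are sublists of the corresponding rows of $x$.*

*(ii) Let $x$ be a sorted, nonconstant list in $\mathcal Z_b$ of length at least $h+6$. For some $j\le h$, rows $0,\dots,j-1$ are strictly monotone and sign row $j$ is nonconstant.*

*Proof.* (i) By (2), applying $\delta$ to entries $a<a'$ of a monotone row gives the maximum of the next row over positions $a,\dots,a'-1$. For consecutive entries of a sublist, these ranges are disjoint and in order. Induct on the row.

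(ii) If sign row 0 is constant, then row 0 is strictly monotone. If row $i$ is strictly monotone, then sign row $i+1$ has no zeros by (3). So if that sign row is constant, row $i+1$ is strictly monotone. It remains to show that row $h$ cannot be strictly monotone.

Row 1 is bounded by $b$. If a row is bounded by $4y$ with $y\ge1$, the next is bounded by $3+\log y\le4\max\{1,\log y\}$. Hence row $h$ has entries in $\{0,\dots,4\}$, while its length is at least 6. $\square$

### B.2. Signatures of Random Samples Are Aperiodic

An *ordered sample* is a list $(g(U_1),\dots,g(U_n))$, where $U_1<\dots<U_n$ are sorted i.i.d. uniform variables on an interval and $g$ is a monotone map to the nonnegative integers. The sorted prompt is an ordered sample, with $g$ the quantile function of $P$. If we condition on the $U_i$ at any fixed set of indices, the remaining runs of consecutive entries are independent ordered samples.

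A finite sequence is *$p$-periodic* if its entries at distance $p$ agree.

**Lemma 2.** *Let $j\in\{0,1\}$ and $p\ge1$. For an ordered sample of length $M$, the probability that sign row $j$ is nonconstant and $p$-periodic is at most $2e^{-M/(25p)}$.*

*Proof.* Fix signs $\alpha\ne\beta$. We claim that sign row $j$ of an ordered sample of length 4 begins with $(\alpha,\beta)$ with probability at most $4/5$. Generate the sample by deleting a random entry from one of length 5, whose sign row $j$ begins $\xi_1,\xi_2,\xi_3$. Deleting the last entry leaves the initial pair $(\xi_1,\xi_2)$, and deleting the first leaves $(\xi_2,\xi_3)$. These cannot both equal $(\alpha,\beta)$, which proves the claim.

The lemma is trivial if $M<p+3$. Otherwise, condition on $U_1,\dots,U_{p+3}$, which determine the first $p+1$ signs. The event requires that $(\xi_i,\xi_{i+1})=(\alpha,\beta)$ with $\alpha\neq\beta$ for some $i\le p$. Take the first such $i$.

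The event also requires the same pair at position $i+5pk$ for every $k\ge1$ with $i+5pk+3\le M$. There are at least $M/(5p)-2$ such $k$. Each requirement concerns the four entries starting at $i+5pk$. These quadruples lie beyond position $p+3$ and are separated by other entries. Conditional on all other $U$'s, they are independent ordered samples. The probability is therefore at most

$$(4/5)^{M/(5p)-2}\le2e^{-M/(25p)}.\qquad\square$$

**Lemma 3** (Aperiodicity). *Let $x$ be a nondecreasing ordered sample in $\mathcal Z_b$ of length $n\ge h+p+6$. The probability that $x$ is nonconstant and its sign rows $0,\dots,h$ are all $p$-periodic is at most*

$$\sum_{M\ge n-h-1}2(M+1)e^{-M/(25p)}.$$

*Proof.* Let $A_j$ be the event that rows $0,\dots,j-1$ are strictly monotone and sign row $j$ is nonconstant and $p$-periodic. By Lemma 1(ii), it suffices to bound $\sum_{j=0}^h\Pr(A_j)$. Lemma 2 bounds $\Pr(A_0)$ by the term $M=n$. Fix $1\le j\le h$ and put $M=n-j-1$. We prove that

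$$\Pr(A_j)\le2(M+1)e^{-M/(25p)}. \tag{4}$$

**Step 1: Conditioning on the ends.** For $0\le\ell\le j-1$, let $S_\ell$ consist of the first $\ell+1$ and the last $j-\ell$ entries of $x$. It has $j+1$ entries and omits the $M$ entries $x_{\ell+2},\dots,x_{\ell+M+1}$.

Let $E_\ell$ be the event that rows $0,\dots,j-1$ of $S_\ell$ are strictly monotone and exactly $\ell$ of its rows $1,\dots,j-1$ are increasing. These rows all have length at least 2. On $A_j$, Lemma 1(i) shows that they have the same directions as the rows of $x$, for every $\ell$. Hence $A_j\subset\bigcup_\ell E_\ell$.

**Step 2: Reduction to row 1.** Condition on the $U$'s underlying $S_\ell$, and suppose that $E_\ell$ holds. Let $g_0$ be the identity. For $i=1,\dots,j-1$, remove the first remaining entry of $S_\ell$ if row $i$ of the original $S_\ell$ is increasing, and the last remaining entry otherwise. Call the removed entry $\pi_i$, and set

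$$g_i(z)=\delta\big(g_{i-1}(z),\,g_{i-1}(\pi_i)\big).$$

The entry $\pi_i$ is an endpoint of the remaining list. So (2) shows inductively that $g_i$ is monotone on the integer interval spanned by the remaining entries. At the end, the two remaining entries are $x_{\ell+1}$ and $x_{\ell+M+2}$. The function $g_{j-1}$ is fixed by the conditioning. Thus

$$y=\big(g_{j-1}(x_{\ell+2}),\dots,g_{j-1}(x_{\ell+M+1})\big)$$

is conditionally an ordered sample of length $M$.

Suppose that $A_j$ also holds. If a row $(v_1,\dots,v_m)$ is monotone and the next row is increasing, (2) gives $\delta(v_k,v_{k+1})=\delta(v_1,v_{k+1})$. If the next row is decreasing, it gives $\delta(v_k,v_{k+1})=\delta(v_k,v_m)$. By induction, row $i\le j-1$ of $x$ is obtained by deleting $\pi_1,\dots,\pi_i$ from $x$ and applying $g_i$.

Consequently, sign row 1 of $y$ is sign row $j$ of $x$ without its first and last entries. It is $p$-periodic. It is also nonconstant, because its length $M-2\ge p$ covers a full period. Lemma 2 gives

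$$\Pr(A_j\cap E_\ell)\le2e^{-M/(25p)}\Pr(E_\ell).$$

**Step 3: Bounded overlap.** Suppose that $E_\ell$ and $E_{\ell'}$ both hold. The lists $S_\ell$ and $S_{\ell'}$ share at least $j+1-M$ positions. Apply Lemma 1(i) to the shared sublist. It shows that their rows $i$ have the same direction for all $1\le i\le j-1-M$. At most $M$ directions can differ, so $|\ell-\ell'|\le M$.

Therefore at most $M+1$ of the events $E_\ell$ hold simultaneously, and $\sum_\ell\Pr(E_\ell)\le M+1$. This proves (4). $\square$

### B.3. From Distinct Labels to Uniform Numbers

For a nonnegative integer $n=\sum_in_i2^i$ written in binary, define

$$\gamma(n)=\sum_{i\ge1}(n_{i-1}\oplus n_i)\,2^{-i}\in[0,1).$$

The first $i$ binary digits of $\gamma(n)$ depend only on $(n_0,\dots,n_i)$, and determine these bits up to complementing all of them. This gives a *reflection property*. Let $J$ be a half-open dyadic interval of length $2^{-i}$. Each aligned segment of $2^{i+1}$ consecutive integers contains exactly two $n$ with $\gamma(n)\in J$, and they are mirror images in the segment.

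Let $Q$ be a power of two. A sequence $(u_a)_{a\in\mathbb Z}$ is *$Q$-tiled* if it is a concatenation of blocks $(\gamma(0),\dots,\gamma(2^k-1))$ with $1\le2^k\le Q$, and no two blocks shorter than $Q$ are adjacent.

**Lemma 4.** *Let $(u_a)$ be $Q$-tiled, let $a_0\in\mathbb Z$, and let $\Lambda\sim\mathrm{Bin}(M,\frac12)$ with $M\ge2$. Then $\Delta(u_{a_0-\Lambda})\le C(Q/M+1/Q)$.*

*Proof.* Let $\omega(a)=\Pr(a_0-\Lambda=a)$, and let $\nabla$ be the forward difference. Unimodality gives $\|\nabla\omega\|_1=2\max\omega\le2/\sqrt M$. Write $\omega$ as a convolution of two binomial laws with $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ trials. Applying one difference to each factor gives $\|\nabla^2\omega\|_1\le12/M$.

Fix $x\in[0,1)$. We bound $\sum_a\omega(a)(\mathbb 1\{u_a<x\}-x)$ block by block. For a block of length $2^k$ with $k\ge1$, split $[0,x)$ into dyadic intervals of distinct lengths $2^{-i}$, where $1\le i\le k-1$, and a remainder contained in a dyadic interval of length $2^{-(k-1)}$. For $k=0$, treat all of $[0,x)$ as the remainder.

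Consider one of these intervals $J$, of length $2^{-i}$, and an aligned segment $I$ of length $2^{i+1}$ in the block. On $I$, the function $\chi(a)=\mathbb 1\{u_a\in J\}-2^{-i}$ has sum zero and is mirror symmetric. Hence it is orthogonal to affine functions. Also, $\sum_I|\chi|\le4$.

On $I$, the weight $\omega$ differs from the affine function through its first two values by at most $|I|\sum_I|\nabla^2\omega|$. Therefore

$$\Big|\sum_I\omega\chi\Big|\le4\cdot2^{i+1}\sum_I|\nabla^2\omega|.$$

For fixed $i$, the segments in all blocks are disjoint. Summing over the segments and then over $i\le\log Q-1$ gives at most $8Q\|\nabla^2\omega\|_1$.

In each block, the remainder contains at most two of the values $u_a$, and its length times the block length is at most 2. It therefore contributes at most twice the maximum of $\omega$ on the block. Merge each short block with its predecessor. This partitions $\mathbb Z$ into intervals $I$ of length at least $Q$, each containing at most two blocks. Since

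$$\max_I\omega\le\frac1Q\sum_I\omega+\sum_I|\nabla\omega|,$$

the remainders contribute at most $4/Q+4\|\nabla\omega\|_1$ in total. Finally, $2/\sqrt M\le Q/M+1/Q$. $\square$

Let $s$ be the least power of two with $s\ge Q(\log Q+1)$. Call a sequence of labels *$s$-proper* if labels at distances $1,\dots,s$ always differ.

**Lemma 5.** *For $B\ge2$, there is a local rule of radius at most $Cs\log^*B$, computable in time polynomial in $s$ and $B$, that maps every $s$-proper sequence of $B$-bit labels to a $Q$-tiled sequence.*

*Proof.* For $i=0,\dots,\log s$, we construct markers whose gaps lie in $[2^i,2^{i+1})$. At stage 0, mark every position.

At stage $i<\log s$, consecutive markers are less than $s$ apart, so their labels differ. Apply Fact 2 to the sequence of their labels. The surviving markers have gaps in $[2^{i+1},3\cdot2^{i+1})$. In each gap of length at least $2^{i+2}$, insert a marker at distance $2^{i+1}$ from the left end. All gaps now lie in $[2^{i+1},2^{i+2})$. This stage has radius $O(2^i\log^*B)$, so all stages together have radius $O(s\log^*B)$.

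Write each final gap length as $mQ+\rho$, where $0\le\rho<Q$ and $m\ge\log Q+1$. The binary expansion of $\rho$ has at most $\log Q$ terms. Fill the gap with $m$ blocks of length $Q$, placing the short block for the $k$th term immediately after the $k$th long block. This adds at most $2s$ to the radius. $\square$

### B.4. The Generator

Set

$$r=\lfloor t/16\rfloor,\qquad w=N-4r,$$

and let $Q$ be the largest power of two not exceeding $\min\{\sqrt t,\ c_1t/(\lambda\log t)\}$. We may assume that $t$ exceeds a large constant and that this minimum is at least 1. Otherwise (1) is trivial for large $C$.

We have $s\le2Q\log t$. Signatures of lists of length $w$ can be encoded with $B=2N^2$ bits, and $\log^*B=O(\lambda)$. For a small absolute constant $c_1$, the rule of Lemma 5 therefore has radius at most $r$.

Sort the prompt as $x_1\le\dots\le x_N$. For $1\le a\le4r+1$, let $\tau_a$ be the signature of $(x_a,\dots,x_{a+w-1})$. If $(\tau_{r+1},\dots,\tau_{3r+1})$ is $s$-proper, let $u$ be the value of the rule at position $2r+1$. Otherwise, let $u=0$. This map is symmetric and computable in polynomial time.

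**Step 1: The labels are proper with high probability.** Suppose that $\tau_a=\tau_{a+p}$ for some $1\le p\le s$. Then sign rows $0,\dots,h$ of $(x_a,\dots,x_{a+w+p-1})$ are $p$-periodic.

If this list is constant, some token occurs at least $w\ge3N/4$ times. Since $P\in\mathcal P_b$, the empirical distribution function then deviates from the true one by at least $1/8$. By DKW, this has probability at most $2e^{-cN}$.

For the nonconstant case, condition on the $U$'s outside the list and apply Lemma 3 with $n=w+p$. For large $t$, we have $w\ge h+6$ and $n-h-1\ge t/2$. A union bound over $a$ and $p$ gives

$$\Pr\big((\tau_a)\text{ is not }s\text{-proper}\big)\le2e^{-cN}+(4r+1)s\sum_{M\ge t/2}2(M+1)e^{-M/(25s)}\le\frac Ct, \tag{5}$$

where the last step uses $s\le2\sqrt t\log t$.

**Step 2: The offset is binomial.** Generate the prompt by applying the quantile function of $P$ to $N$ independent uniform variables on $[0,1]$. Call a variable *inner* if it lies in $[r/(4N),\,1-r/(4N)]$. The number $M$ of other variables is binomial with mean $r/2$. Thus $r/4\le M\le r$, except with probability $2e^{-cr}$.

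Condition on the inner variables, and suppose that $M$ is in this range. The number $\Lambda$ of variables below the inner interval has conditional law $\mathrm{Bin}(M,\frac12)$. Let $\tau'_1,\dots,\tau'_{4r+1-M}$ be the signatures of the length-$w$ windows of the sorted inner tokens. They are fixed by the conditioning. Since $0\le\Lambda\le M\le r$,

$$\tau_a=\tau'_{a-\Lambda}\qquad\text{for }r+1\le a\le3r+1.$$

Suppose that $\tau'$ is $s$-proper. Extend it greedily to a fixed $s$-proper sequence on $\mathbb Z$, which is possible because $2^B>2s$. Lemma 5 maps the extension to a fixed $Q$-tiled sequence $(u'_a)$. By locality,

$$u=u'_{2r+1-\Lambda}.$$

Lemma 4 bounds the conditional Kolmogorov error by $C(Q/r+1/Q)$.

The sequence $\tau'$ is a consecutive part of $\tau$, so (5) also bounds the probability that it is improper. Averaging over the conditioning gives

$$\Delta(u)\le C\left(\frac Qr+\frac1Q+\frac1t\right),$$

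which is (1).

### B.5. Implementation by a Transformer

For an integer $a$, we have $\mathbb 1\{a\ge1\}=\sigma(a)-\sigma(a-1)$. Each token $z_j$ is a linear function of its column. Three attention heads, with scores $z_j-z_i+k$ for $k\in\{-1,0,1\}$ and constant values, can therefore write

$$n_j^-=\#\{i:z_i<z_j\},\qquad n_j^+=\#\{i:z_i\le z_j\}$$

into column $j$. By the same identity, an MLP block can evaluate integer threshold gates into unused coordinates.

For each rank $k$ and bit position, use MLP blocks to compute the conjunction of $n_j^-<k\le n_j^+$ with that bit of $z_j$. A second attention block, with constant score 1, sums these values over $j$. The sum is positive exactly when the corresponding bit of $x_k$ is 1. After thresholding, every column holds the sorted prompt.

The generator is computed from this list by a Boolean circuit of size polynomial in $N$ and $b$. Further MLP blocks evaluate the circuit and form the dyadic number $u$ in every column. All other attention blocks have zero value matrices. $\square$

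## C. Proofs of Theorem 3 and Corollary 1

Let $m=2N^3$ and $q=(100N)^{N+1}$. Put $a_1=qm$ and $a_{k+1}=2^{a_k^{N+1}}$. Fact 1 gives $R_k(m,q)\le a_k$ for $k\le N$. Since $a_k^2\ge N+3$, the numbers $d_k=a_k^{N+3}$ satisfy $d_{k+1}\le2^{d_k}$. Also, $\log^*d_1\le\lambda+O(1)$. Hence $\log^*R_k(m,q)<k+\lambda+C_0$ for an absolute integer $C_0\ge2$. In particular,

$$R_k\big(2N^3,(100N)^{N+1}\big)\le2^b-1\quad\text{whenever }1\le k\le\min\{N,\ \log^*b-\lambda-C_0\}. \tag{6}$$

**Lemma 6.** *Let $t\ge0$ and $v=\min\{N,\,t+\lambda+C_0\}$. Let $f$ be a symmetric map on $\mathcal Z_b^N$ with at most $100N$ values. For some $P\in\mathcal P_b$, there is a set of at most $9\sqrt v$ values that contains $f(\boldsymbol z)$ with probability at least $1/2$.*

*Proof.* If $v\ge N/8$, take $P$ uniform on $\{0,1\}$. Then $f$ depends only on the number of zeros. By Chebyshev's inequality, this number is within $\sqrt N$ of its mean with probability at least $3/4$. That leaves at most $2\sqrt N+1\le9\sqrt v$ values.

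Otherwise, put $k=N-v=\log^*b-\lambda-C_0$. Color each set $\{y_1<\dots<y_k\}$ of nonzero tokens by the list

$$\big(f(y_1,\dots,y_j,0,\dots,0)\big)_{j=0}^k.$$

By (6), there is a homogeneous set of size $2N^3$. Let $X$ be its lower half. Every subset of $X$ of size $j\le k$ is an initial segment of a $k$-subset of the homogeneous set. Hence $f$ has a single value on all prompts consisting of $j$ distinct elements of $X$ and $N-j$ zeros.

Let $P$ give mass $4v/N\le1/2$ to 0 and spread the rest uniformly on $X$. With probability at least $3/4$, the number of zeros is within $4\sqrt v$ of $4v$. It is then at least $v$, since $v\ge2$. A nonzero token repeats with probability at most $1/(2N)\le1/4$. Outside these two exceptional events, $f$ takes at most $8\sqrt v+1\le9\sqrt v$ values. $\square$

*Proof of Theorem 3.* (a) Given a symmetric generator $F$, divide $[0,1]$ into $100N$ equal cells and apply Lemma 6 to the index of the cell containing $F$. Some cell has probability at least $1/(18\sqrt v)$. Thus

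$$2\Delta(F(\boldsymbol z))\ge\frac1{18\sqrt v}-\frac1{100N}\ge\frac1{25\sqrt v}.$$

(b) Divide $[0,1]$ into $N$ equal cells, and color each $N$-set by the cell containing $F$. By (6) with $k=N$, there is a homogeneous set of size $N^3$. Under the uniform distribution on this set, $F$ lies in one cell with probability at least $1-1/(2N)$. Therefore $2\Delta(F(\boldsymbol z))\ge1-3/(2N)$. $\square$

*Proof of Corollary 1.* If $t\ge\lambda^3$, then $\lambda(\log t)/t=O(t^{-1/2})$ and $t+\lambda+C_0=O(t)$. Theorems 2 and 3 give the rate.

The first $k$ binary digits of $u$ are within total variation distance $2^k\Delta(u)$ of uniform. So $\frac12\log t-O(1)$ bits can be extracted.

Conversely, suppose that $k$ bits can be extracted, and keep the first $k'=\min\{k,\lfloor\log(100N)\rfloor\}$ of them. The set from Lemma 6 must have uniform measure at least $1/4$. Hence $2^{k'}\le36\sqrt v<50N$. This forces $k'=k$, and so $k\le\frac12\log t+O(1)$. $\square$

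## D. Proof of Theorem 4

(a) Put $H_{\boldsymbol z}(y)=\Pr(Y\le y\mid\boldsymbol z)$ and $H(y)=\Pr(Y\le y)$. The step function $H_{\boldsymbol z}$ is symmetric in $\boldsymbol z$. With $u$ from Theorem 2, define

$$\hat Y=\min\{y:H_{\boldsymbol z}(y)>u\}.$$

Then $\hat Y\le y$ if and only if $u<H_{\boldsymbol z}(y)$.

A given index is drawn with probability at most $T/N$. Changing one token therefore changes $H_{\boldsymbol z}(y)$ by at most $T/N$. For $\kappa=T\sqrt{(\ln N)/N}$, McDiarmid's inequality gives $\Pr(|H_{\boldsymbol z}(y)-H(y)|>\kappa)\le2/N^2$. Consequently,

$$\Pr\big(u<H(y)-\kappa\big)-\frac2{N^2}\le\Pr(\hat Y\le y)\le\Pr\big(u<H(y)+\kappa\big)+\frac2{N^2}.$$

This yields $\Delta(\hat Y,Y)\le\varepsilon+\kappa+2/N^2\le\varepsilon+2\kappa$.

For one-step SGD, $\hat Y$ is the label of rank $\lfloor Nu\rfloor+1$. It is computable in polynomial time from the sorted prompt, so Section B.5 applies.

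(b) Color each $N$-set by the number of its labels that are at most $\hat Y$. By (6), there is a homogeneous set of size $N^3$, of some color $j$. Let $P$ be uniform on it, let $H$ be the distribution function of a label, and put $\kappa=\sqrt{(\ln N)/N}$.

The tokens are distinct with probability at least $1-1/(2N)$. In that case, the empirical distribution function of the labels equals $j/N$ at $\hat Y$. By DKW, $\hat Y$ lies in the interval

$$I=\{y:|H(y)-j/N|\le\kappa\}$$

with probability at least $1-1/(2N)-2/N^2$. On the other hand, $Y$ has distribution function $H$, so $\Pr(Y\in I)\le2\kappa+N^{-3}$. Hence $2\Delta(\hat Y,Y)\ge1-O(\kappa)$. $\square$
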